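# Best Piecewise-stationary Approximation of Non-stationary Reflected Brownian Motion at a Fixed Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely the law of a non-stationary reflected Brownian motion at one fixed time, started empty or in the remote past, can be matched using a drift with $n$ constant pieces. Over measurable drifts with values in a given interval, uniformly stable if the horizon is infinite, the worst-case error is $\exp(-(\pi+o(1))\sqrt n)$ in both total variation and Kolmogorov distance. If the drift is also piecewise monotone, and smooth near the observation time with first non-zero derivative there of order $k$, the error is $\exp(-(\pi\sqrt{2k+2}+o(1))\sqrt n)$. For these drifts, an equidistant grid of step $\delta$ has error at least $\delta^{k+1+o(1)}$, whatever levels are used. We do not bound the cost of finding the best pieces.

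## 1 Introduction

The subject of this paper is the discretization of reflected Brownian motion (RBM) with time-varying coefficients. The process solves
$$dX(t)=\mu(t)\,dt+\sigma(t)\,dB(t)+dI(t),$$
where $B$ is standard Brownian motion and $I$ is the least non-decreasing process that keeps $X$ non-negative. It models the workload of a queue whose demand changes over time.

Mousavi and Glynn (2013) give an exact method for simulating $X(t)$. They compare it with a scheme that holds the drift constant on intervals of length $\delta$. Such a piecewise-stationary model can be simulated without further error, at constant cost per piece. For smooth drifts they bound the bias by $O(\delta^2)$, so accuracy $\epsilon$ is guaranteed by order $\epsilon^{-1/2}$ pieces per unit time (their Section 8.1 and Appendix A).

We determine how far this can be improved for the law of $X(t)$. On an equidistant grid, the exponent 2 is best possible for a smooth drift with non-zero derivative at the observation time. When the grid is free, $(\pi^{-2}+o(1))\log^2(1/\epsilon)$ pieces suffice for every bounded stable drift, with no smoothness at all, and this number is needed in the worst case. We also find the exact constant for each piecewise monotone drift that is smooth and not flat at the observation time.

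After time reversal, the problem is to approximate the probabilities that Brownian motion crosses the vertical translates of a curve, using the translates of one polygon. Polygonal boundaries were used by Wang and Pötzelberger (1997) and by Novikov, Frishling and Kordzakhia (1999). Pötzelberger and Wang (2001) obtained the rate $O(n^{-2})$ with an optimized partition, and Borovkov and Novikov (2005) gave explicit bounds of this order. Liang and Borovkov (2021) review this work. These bounds rest on the polygon being close to the curve, which limits them to order $n^{-2}$. We know of no earlier superpolynomial rate, and no earlier lower bound over all polygons.

Several classical ideas enter the proofs. Our interpolation theorem is a nonlinear analog of Gaussian quadrature and the Markov–Krein theory (Karlin and Studden, 1966). Counting sign changes of solutions of the heat equation goes back to Sturm (see Angenent, 1988), and is familiar in bang-bang control. Root-exponential rates, and the Blaschke products that produce them, come from rational approximation (Newman, 1964; Ganelius, 1976; Stahl, 2003). The role of the angle $\pi/4$ is known from the reachable states of the heat equation (Dardé and Ervedoza, 2018). Defining a boundary as the zero set of a solution is the method of images (Lerche, 1986).

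Section 2 states the results. Sections 3 and 4 construct the approximations and bound their error. Section 5 proves the matching lower bounds, and Section 6 treats equidistant grids. Two lemmas are proved in the appendices.

## 2 Approximating Non-stationary Models by Stationary Pieces

Fix $T\in(0,\infty]$. A *drift* is a bounded measurable function $\gamma$ on $[0,T)$. Set
$$f(s)=\int_0^s\gamma(r)\,dr,\qquad M_\gamma=\sup_{0\le s<T}\big(B(s)+f(s)\big),\qquad F_\gamma(x)=\mathbb P(M_\gamma\le x).$$
If $X(0)=0$ and $\sigma>0$, then $X(t)$ has the law of $M_\gamma$, where
$$\Lambda(r)=\int_0^r\sigma^2(t-u)\,du,\qquad T=\Lambda(t),\qquad \gamma(\Lambda(r))=\frac{\mu(t-r)}{\sigma^2(t-r)};$$
see Mousavi and Glynn (2013, Sections 2 and 3). Thus $s=0$ is the observation time. The case $T=\infty$ describes a system started in the remote past and includes periodic steady states. Our question is:

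> *How close to the law of $M_\gamma$ can the law of $M_g$ be, if $g$ is constant on each of $n$ intervals?*

Let $\Delta_K(\gamma,g)\le\Delta_{TV}(\gamma,g)$ be the Kolmogorov and total variation distances between the two laws. Let $E_n(\gamma)$ be the infimum of the distance over step functions $g$ with at most $n$ pieces, with arbitrary levels and break points. The results on $E_n$ hold for either distance: we prove upper bounds for $\Delta_{TV}$ and lower bounds for $\Delta_K$.

Fix $a<b$. If $T=\infty$, suppose $a<0$ and also fix $d>0$ and $0<\bar\gamma<-a$.

**Assumption 2.1.** We have $a\le\gamma\le b$. If $T=\infty$, then $f(s)\le d-\bar\gamma s$ for all $s\ge0$.

Let $\mathcal D$ be the class of such drifts. When $T<\infty$, the bound on $f$ holds with $\bar\gamma=1$ and $d=(|b|+1)T$, so we use it in both cases.

**Theorem 2.2.** As $n\to\infty$,
$$\sup_{\gamma\in\mathcal D}E_n(\gamma)=\exp\big(-(\pi+o(1))\sqrt n\big).$$
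The upper bound is achieved by step functions taking only the values $a$ and $b$.

A regular drift has a better constant, which depends only on its behavior at the observation time.

**Assumption 2.3.**

1. The drift is $C^\infty$ on an interval $[0,\tau_0]$, and there is a least $k\ge1$ with $\gamma^{(k)}(0)\ne0$.
2. For some $C$ and every finite $u\le T$, the interval $[0,u)$ is a union of at most $C(1+u)$ intervals on which $\gamma$ is monotone.

**Theorem 2.4.** Under Assumptions 2.1 and 2.3,
$$E_n(\gamma)=\exp\big(-(\pi\sqrt{2k+2}+o(1))\sqrt n\big).$$

This covers every non-constant real-analytic periodic drift with negative mean. The test case of Mousavi and Glynn, $\gamma(s)=\cos(2\pi s)-1/2$, has $k=2$ and constant $\pi\sqrt6$.

**Theorem 2.5.** Suppose Assumptions 2.1 and 2.3(1) hold, and let $\epsilon>0$. For all sufficiently small $\delta$, every drift $g$ that is constant on $[0,\delta)$ satisfies $\Delta_K(\gamma,g)\ge\delta^{k+1+\epsilon}$.

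If $\gamma$ is Lipschitz, averaging it over steps of length $\delta$ moves $f$ by $O(\delta^2)$. Since $F_\gamma$ is Lipschitz by Lemma 4.1 below, the Kolmogorov error is then $O(\delta^2)$. Theorem 2.5 shows that, when $\gamma'(0)\neq0$, no choice of levels on that grid improves the exponent.

**Remark 2.6.** Charge one unit per piece and replication, as Mousavi and Glynn do. With a budget $c$ and $n\asymp\log^2c$, Theorem 2.2 gives root mean square error $O(c^{-1/2}\log c)$, uniformly over all probabilities $\mathbb P(M_\gamma\in A)$. A bias of order $\delta^2$ leads instead to their rate $c^{-2/5}$. This comparison omits set-up costs. Like the nodes of a Gaussian quadrature rule, our break points depend on the target law, and we prove only that they exist.

Below, $\varphi_s$ is the $N(0,s)$ density. Positive constants $C,c$ may change from line to line and never depend on $L$, $n$ or $\delta$.

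## 3 Exact Interpolation by Piecewise Constant Drifts

This section shows that a step function can reproduce $N$ values of $F_\gamma$ exactly. It needs about $N$ pieces in general, and about $N/2$ if $\gamma$ is monotone.

Write $S(\psi)$ for the number of sign changes of $\psi$, ignoring zeros. We use the variation diminishing property of the Gaussian kernel (Karlin, 1968, Chapter 5):

**(VD)** Let $\psi$ be a non-zero finitely supported signed measure, or a bounded piecewise continuous function that is not a.e. zero. If $S(\psi)<\infty$, then $\varphi_h*\psi$ has at most $S(\psi)$ real zeros. If it has exactly $S(\psi)$ sign changes, its signs occur in the same order as those of $\psi$.

For a finite grid $G=\{s_1<\dots<s_l\}\subset(0,T]$, put $s_0=0$, $h_j=s_j-s_{j-1}$, and
$$F^G_\gamma(x)=\mathbb P\big(x-B(s_j)\ge f(s_j)\text{ for }1\le j\le l\big).$$
Along nested grids with dense union, $F_\gamma^G\downarrow F_\gamma$.

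**Lemma 3.1.** For any two drifts, $S(F_{\gamma_1}-F_{\gamma_2})\le S(\gamma_1-\gamma_2)$.

*Proof.* We have $F^G_\gamma=\varphi_{h_1}*u_1$, where
$$u_l=\mathbf 1_{[f(s_l),\infty)},\qquad u_j=\mathbf 1_{[f(s_j),\infty)}\,(\varphi_{h_{j+1}}*u_{j+1}).$$
Let $D_j$ be the difference of these functions for $\gamma_1$ and $\gamma_2$. It vanishes below both levels $f_1(s_j)$ and $f_2(s_j)$. Between them it has the sign of $f_2(s_j)-f_1(s_j)$. Above them it equals $\varphi_{h_{j+1}}*D_{j+1}$, or zero if $j=l$.

By (VD) and backward induction, the alternating signs of $D_j$, read from left to right, form a subsequence of the signs of $(f_2-f_1)(s_i)$, $i\ge j$. Hence
$$S(F^G_{\gamma_1}-F^G_{\gamma_2})\le S(f_1-f_2)\le S(\gamma_1-\gamma_2),$$
where the last step uses $f_1(0)=f_2(0)$. The bound passes to pointwise limits. ∎

**Theorem 3.2.** Let $\gamma\in\mathcal D$ and let $x_1,\dots,x_N>0$ be distinct. Take finite times $0=t_0<\dots<t_J\le T$, and call the intervals $(t_{i-1},t_i)$ *blocks*. There is a drift $g$ that equals $\gamma$ on $[t_J,T)$, has the same integral as $\gamma$ over each block, and satisfies
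$$F_g(x_i)=F_\gamma(x_i),\qquad 1\le i\le N.$$
It can be chosen in either of the following ways.

1. On $[0,t_J)$, it takes only the values $a,b$ and has at most $N+2J$ pieces.
2. If $\gamma$ is monotone on each block, $g$ has at most $N/2+3J$ pieces on $[0,t_J)$, and on each block it lies between the infimum and supremum of $\gamma$ there.

*Proof.* We show that an extremal interpolant has few pieces.

*Step 1: an extremal problem.* Let $\mathcal K$ consist of the drifts that equal $\gamma$ after $t_J$, have its block integrals, and satisfy one further condition. In case 1, they take values in $[a,b]$. In case 2, on each block they are monotone in the same direction as $\gamma$ and lie between its infimum and supremum.

Take a grid $G$ containing $t_1,\dots,t_J$. The members of $\mathcal K$ that are constant on the grid cells in $[0,t_J)$ form a compact polytope $\mathcal K^G$. Averaging $\gamma$ over these cells gives a member of $\mathcal K^G$ and does not change $F^G_\gamma$. Choose a further point $x_0>0$, and let $g$ maximize $F^G_g(x_0)$ over $\mathcal K^G$ subject to
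$$F_g^G(x_i)=F_\gamma^G(x_i),\qquad 1\le i\le N.\tag{3.1}$$

The numbers $F^G_g(x_i)$ are smooth functions of the levels $y_j=\int_0^{s_j}g$. We apply the Fritz John multiplier rule in the following form. If $\Psi$ is a $C^1$ map between Euclidean spaces, $P$ is convex, $g\in P$, and $\Psi(g)$ is not interior to $\Psi(P)$, then some $\lambda\ne0$ satisfies $\lambda\cdot D\Psi(g)(g^*-g)\le0$ for all $g^*\in P$. Thus $g$ maximizes over $\mathcal K^G$ the linear functional
$$g^*\mapsto\sum_jc_j\int_0^{s_j}g^*,\qquad c_j=\sum_{i=0}^N\lambda_i\frac{\partial F^G_g(x_i)}{\partial y_j}.$$

*Step 2: the signs of $c_j$.* By the Markov property, $c_j=-r_jp_j(y_j)$. Here $r_j>0$ is the probability of staying above the later levels when starting from $y_j$ at time $s_j$, and
$$p_1(y)=\sum_{i=0}^N\lambda_i\varphi_{h_1}(y-x_i),\qquad p_{j+1}=\varphi_{h_{j+1}}*(p_j\mathbf 1_{(y_j,\infty)}).$$
Let $n_j=S(p_j\mathbf 1_{(y_j,\infty)})$. By (VD), each $p_j$ has finitely many zeros, and $N\ge n_1\ge n_2\ge\cdots$.

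If $n_{j+1}=n_j$, all zeros of $p_{j+1}$ lie strictly to the right of $y_{j+1}$. Then $p_{j+1}(y_{j+1})$ is non-zero and has the sign that $p_j$ has just to the right of $y_j$. So $(c_j)$ splits into at most $N+1$ runs, each of one strict sign, except that the first term of a run may vanish. It therefore has at most $N$ sign changes and $N+1$ zeros.

*Step 3: one block.* Fix a block $(t,t')$, and let $\sigma$ count the sign changes of the $c_j$ with $s_j\in(t,t')$. These counts sum to at most $N$ over the blocks. By linear programming duality, there is a multiplier $\nu$ such that $g$ maximizes
$$\int_t^{t'}g^*w,\qquad w(s)=\nu+\sum_{s_j>s}c_j,$$
when the constraint on the block integral is dropped.

The function $w$ jumps by $-c_j$ at $s_j$, so it consists of at most $\sigma+1$ monotone stretches. Hence it has at most $\sigma+1$ sign changes in the block. By Step 2, it vanishes on at most $2N+2$ cells of the block, which we call *exceptional*.

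In case 1, $g=b$ where $w>0$ and $g=a$ where $w<0$. After a change on the exceptional cells, $g$ is two-valued with at most $\sigma+2$ pieces in the block.

In case 2, suppose $\gamma$ is non-decreasing on the block, with infimum $\alpha$ and supremum $\alpha'>\alpha$. The non-increasing case is symmetric and the constant case is trivial. The admissible functions form a simplex with vertices $\alpha+(\alpha'-\alpha)\mathbf 1_{[s_j,t')}$, $s_j\in[t,t']$. Therefore $g$ can jump inside the block only at maximizers of $H(s)=\int_s^{t'}w$.

Suppose the set of maximizers has $\kappa$ connected components. Between consecutive components, $w$ takes a positive and later a negative value. Thus $2\kappa-3\le\sigma+1$. Cells contained in a component are exceptional. After a change on these cells, $g$ has at most $\kappa+1\le\sigma/2+3$ pieces in the block.

*Step 4: the limit.* Take nested grids with dense union. The changes in Step 3 tend to zero in $L^1$. Uniformly bounded step functions with a bounded number of pieces form a compact subset of $L^1[0,t_J]$. Hence a subsequence of the extremal drifts converges to some $g\in\mathcal K$ of the required form.

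Their integrals converge uniformly, so the grid maxima converge almost surely to $M_g$. The function $F_g$ is continuous by Lemma 4.1, whose proof does not use the present theorem. Therefore (3.1) passes to the limit. ∎

## 4 Analysis of the Interpolation Error

We now choose the points $x_i$ so that agreement at these points forces near agreement everywhere. Let $\Sigma_\theta=\{z\ne0:|\arg z|\le\theta\}$. The next two lemmas are proved in the appendices.

**Lemma 4.1.** Let $k\ge0$ be an integer, $m=2k+2$, and $0<\tau\le\min(1,T/3)$. Suppose that $|\gamma|\le K$, that $f(s)\le d-\bar\gamma s$, and that for some $|\gamma_0|\le K$,
$$|f(s)-\gamma_0s|\le Ks^{k+1},\qquad 0\le s\le\tau.\tag{4.1}$$
Then $F_\gamma(x)\le Cx$ for $x\geq0$, and $F_\gamma$ extends holomorphically from $(0,\infty)$ to $|\arg z|<\pi/4$. For $\theta<\pi/4$ and $z\in\Sigma_\theta$,
$$|1-F_\gamma(z)|\le Ce^{-c|z|},\qquad\text{and}\qquad |F_\gamma^{(m)}(z)|\le C\log(2/|z|)\ \text{ if }|z|\le1.$$
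The constants depend only on $\theta,k,K,d,\bar\gamma,\tau,T$.

Condition (4.1) is automatic for $k=0$ and $\gamma_0=0$.

For $\theta\in(0,\pi/2)$, put $\beta=\pi/(2\theta)$. Given $m$ and a large parameter $L$, let $x_1<\dots<x_N$ be those of the numbers
$$x_j=\exp\Big(-\frac Lm+\pi\sqrt{\frac j{\beta m}}\Big),\qquad j\ge1,$$
that do not exceed $e^{\sqrt L}$. Then
$$N\sim\frac{\beta L^2}{\pi^2m}.\tag{4.2}$$
Define
$$\Pi(z)=\prod_{j=1}^N\frac{z^\beta-x_j^\beta}{z^\beta+x_j^\beta}.$$
We have $|\Pi|\le1$ on $\Sigma_\theta$, with equality on the two boundary rays.

**Lemma 4.2.** Uniformly for $0<x\le L^2$,
$$\log|\Pi(x)|\le-(L+m\log x)^++O(\log L).$$
Equality, up to $O(\log L)$, holds at the points $\sqrt{x_jx_{j+1}}$ in this range.

**Proposition 4.3.** Fix $\theta<\pi/4$. Suppose two drifts satisfy the hypotheses of Lemma 4.1. If their distribution functions agree at $x_1,\dots,x_N$ and at $m$ distinct points of $(0,e^{-L}]$, then their distance $\Delta_{TV}$ is at most $L^Ce^{-L}$.

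*Proof.* Let $D$ be the difference of the distribution functions. By Rolle's theorem, each $D^{(j)}$ with $j<m$ has a zero in $(0,e^{-L}]$. For $e^{-L}\le r\le1$, integrate the bound on $D^{(m)}$ repeatedly along segments in the convex set $\Sigma_\theta\cap\{|z|\le r\}$. This gives $|D|\le CLr^m$ on that set. Since $D$ is bounded on $\Sigma_\theta$,
$$|D(z)|\le CL|w(z)|\quad\text{on }\Sigma_\theta,\qquad w(z)=\Big(\frac{z+e^{-L}}{1+z}\Big)^m.$$

The function $D/(w\Pi)$ is bounded and holomorphic in the sector. The Phragmén–Lindelöf principle gives $|D|\le CL|w\Pi|$. By Lemma 4.2, $|D(x)|\le L^Ce^{-L}$ for $0<x\le L^2$. For larger $x$, the same bound follows from Lemma 4.1.

Now apply the three-lines theorem to $D(e^v)$ on the strips $0\le\pm\operatorname{Im}v\le\theta$. It extends this bound, up to a constant factor, to $|\operatorname{Im}v|\le1/L$. Cauchy's estimate then gives $|xD'(x)|\le L^Ce^{-L}$, with a larger $C$. Integrate $|D'|$ over $[e^{-L},L^2]$. Each law has mass $O(e^{-L})$ outside this interval, and the claim follows. ∎

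We also need to *truncate* an infinite horizon. If $T=\infty$, take $T_L=C_0L$, with $C_0$ so large that, for large $L$,
$$\mathbb P\Big(\sup_{s\ge T_L}(B(s)-\bar\gamma s)\ge-d-1\Big)\le e^{-3L}.$$
Replace the drift by $a$ after $T_L$. This can only lower $f$. If $f(s)\le d+1-\bar\gamma s$, it changes the maximum with probability at most $e^{-3L}$. If $T<\infty$, put $T_L=T$ and make no change.

*Proof of the upper bound in Theorem 2.2.* Truncate $\gamma$ and divide $[0,T_L]$ into $O(L)$ blocks of length at most 1. Apply Theorem 3.2(1) at the points of Proposition 4.3, with $m=2$.

The resulting $g$ has the same block integrals as the truncated drift, so $\int_0^sg\le d+b-a-\bar\gamma s$. Both drifts therefore satisfy Lemma 4.1 with $k=0$, with constants uniform over $\mathcal D$. Hence $\Delta_{TV}(\gamma,g)\le L^Ce^{-L}$.

By (4.2), $g$ has at most $(1+o(1))\beta L^2/(2\pi^2)$ pieces. Thus
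$$\limsup_{n\to\infty}n^{-1/2}\log\sup_{\gamma\in\mathcal D}E_n(\gamma)\le-\pi\sqrt{2/\beta}.$$
Let $\theta\uparrow\pi/4$, so that $\beta\downarrow2$. ∎

*Proof of the upper bound in Theorem 2.4.* Let $m=2k+2$ and $\tau=\min(1,T/3,\tau_0)$. Refine the preceding blocks by the monotonicity intervals of $\gamma$ and by the points $\tau2^{-i}$, $0\le i\le\lceil2L\rceil$. There are still $O(L)$ blocks.

After truncating, replace the drift by $\gamma(0)$ on $[0,\tau2^{-\lceil2L\rceil}]$. This change has $L^2$ norm $O(e^{-L})$. By Girsanov's theorem and Pinsker's inequality, it costs $O(e^{-L})$ in total variation.

Apply Theorem 3.2(2) to the modified drift, at the points of Proposition 4.3. The range restriction on the dyadic blocks gives $|g(s)-\gamma(0)|\le Cs^k$ for $s\le\tau$. So (4.1) holds for both drifts, uniformly in $L$, and $\Delta_{TV}(\gamma,g)\le L^Ce^{-L}$ as before.

The number of pieces is at most $N/2+O(L)\sim\beta L^2/(2\pi^2m)$. Letting $\beta\downarrow2$ gives the constant $\pi\sqrt m$. ∎

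## 5 Lower Bounds for Arbitrary Grids

The idea is to perturb a drift slightly, so that its distribution function oscillates many times about the original one. Lemma 3.1 then limits how well a step function can do.

Let $\gamma\in\mathcal D$ be $C^\infty$ on $[0,2\tau]$, where $\tau\le\min(1,T/3)$. For $y\ge f(s)$ and $z\ge0$, define
$$u(s,y)=\mathbb P\big(y-B(r)+B(s)\ge f(r)\text{ for }s\le r<T\big),\qquad U(s,z)=u(s,f(s)+z).$$
Then $u_s+\frac12u_{yy}=0$ for $y>f(s)$. Also, $U$ is continuous, positive for $z>0$, and satisfies
$$U_s=\gamma(s)U_z-\tfrac12U_{zz},\qquad U(s,0)=0,\qquad U(0,\cdot)=F_\gamma.\tag{5.1}$$
This equation is parabolic in the direction of decreasing $s$, with smooth coefficients on $[0,2\tau]$. Classical boundary regularity and the Hopf lemma (Lieberman, 1996, Chapters II and IV) give
$$U\in C^\infty([0,\tau]\times[0,\infty)),\qquad U_z(s,0)>0\ \text{ for }0\le s\le\tau.\tag{5.2}$$

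**Proposition 5.1.** Let $\gamma$ be as above, let $k\ge0$ be any integer, $m=2k+2$, and $0<\epsilon<1/(4m)$. For all large $L$, there is a smooth function $\xi$ on $(0,T)$, vanishing on $[\tau,T)$, with the following properties.

1. $|\xi^{(i)}(s)|\le Ce^{-\epsilon L}s^{k+1-i}$ for $i=0,1,2$.
2. $F_{\gamma+\xi'}-F_\gamma$ has alternating signs, and modulus greater than $e^{-(1+2\epsilon)L}$, along an increasing sequence of at least $2(1-3m\epsilon)L^2/(\pi^2m)$ points.

*Proof. Step 1: an oscillating solution.* Take $\beta=2-\epsilon$, so that now $\pi/4<\theta<\pi/2$. Put $\eta=e^{-\epsilon L}$, fix an integer $p\ge\max(m,2/\epsilon)$, and set
$$Q(w)=\eta\,w^m(1+w/\eta)^{-p}\,\Pi(w).$$
On $\Sigma_\theta$ we have $|Q(w)|\le\eta|w|^m$, and $|Q(w)|\le\eta^p$ if $|w|\ge1$.

Let $\Gamma$ be the boundary of $\Sigma_\theta$, oriented upward. For $s>0$ and real $y$, define
$$q(s,y)=\frac1{\mathrm i\sqrt{2\pi s}}\int_{r+\Gamma}e^{(w-y)^2/(2s)}Q(w)\,dw.$$
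The integral converges because $\cos2\theta<0$. By Cauchy's theorem it does not depend on $r\ge0$, and it equals 1 if $Q$ is replaced by 1. Differentiating the kernel gives $q_s+\frac12q_{yy}=0$.

Let $K=1+\sup|\gamma|$. Taking $r=0$ and scaling $w$ by $\sqrt s$ gives, for fixed $i,j$,
$$|\partial_s^i\partial_y^jq(s,y)|\le C\eta\,s^{k+1-i-j/2},\qquad |y|\le K\sqrt s.\tag{5.3}$$
For $y\ge0$, taking $r=y$ gives
$$q(s,y)=\frac1{\mathrm i\sqrt{2\pi}}\int_\Gamma e^{w^2/2}Q(y+\sqrt s\,w)\,dw.$$
Hence $q$ is bounded for $y\ge0$, and $q(s,y)\to Q(x)$ as $(s,y)\to(0,x)$ with $x>0$. Finally, taking $r=\max(1,y)$ gives
$$|q(s,y)|\le C\eta^p,\qquad \tau/2\le s\le\tau,\quad y\ge-K.\tag{5.4}$$

*Step 2: the new boundary.* Extend $U$ smoothly to negative $z$, and extend $u$ accordingly. By (5.2), $U(s,z)=zV(s,z)$, where $V$ is smooth and $V\ge c$ for $|z|\le z_0$, with some $0<z_0\le1$.

Choose a smooth cutoff $\chi$ equal to 1 on $[0,\tau/2]$ and to 0 after $3\tau/4$. Put $v=u+\chi q$. The equation $v(s,f(s)+z)=0$ reads
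$$z=R(s,z),\qquad R(s,z)=-\frac{\chi(s)\,q(s,f(s)+z)}{V(s,z)}.$$
By (5.3),
$$|\partial_s^i\partial_z^jR|\le C\eta\,s^{k+1-i-j/2}\qquad\text{for }|z|\le z_0\sqrt s,\quad i+j\le2.$$
For large $L$, the map $R(s,\cdot)$ is therefore a contraction of this interval into its interior. Its fixed point $\xi(s)$ is smooth in $s>0$ and vanishes after $3\tau/4$. Property 1 follows from $\xi=R(s,\xi)$ and
$$(1-R_z)\xi'=R_s,\qquad (1-R_z)\xi''=R_{ss}+2R_{sz}\xi'+R_{zz}\xi'^2.$$

*Step 3: the new distribution.* Consider the region $0<s\le\tau$, $y\ge f(s)+\xi(s)$. There $v$ is bounded, vanishes on the lower boundary, and equals $u$ at $s=\tau$.

The function $u_s+\frac12u_{yy}$ is smooth, does not depend on $L$, and vanishes for $y\ge f(s)$. By Taylor's theorem it is $O(|\xi(s)|^p)=O(\eta^p)$ in the region. The only other contribution to $v_s+\frac12v_{yy}$ is $\chi'q$, which is $O(\eta^p)$ by (5.4).

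For $x>0$, apply Itô's formula to $v(s,x-B(s))$, stopped at the lower boundary or at time $\tau$. The initial value is $F_\gamma(x)+Q(x)$. By the Markov property, the mean of the final value is $F_{\gamma+\xi'}(x)$. Thus, uniformly in $x>0$,
$$F_{\gamma+\xi'}(x)-F_\gamma(x)=Q(x)+O(\eta^p)=Q(x)+O(e^{-2L}).$$

At the points $\sqrt{x_jx_{j+1}}\le\eta$, the signs of $Q$ alternate, and $|Q|\ge\eta L^{-C}e^{-L}$ by Lemma 4.2. The number of these points is asymptotic to $\beta(1-m\epsilon)^2L^2/(\pi^2m)$. Since $\beta(1-m\epsilon)^2>2(1-3m\epsilon)$, property 2 follows. ∎

*Proof of the lower bound in Theorem 2.2.* Choose a constant drift $\gamma_0\in(a,b)$, with $\gamma_0\le-\bar\gamma$ if $T=\infty$. Apply Proposition 5.1 to it with $k=0$. For large $L$, the drift $\gamma_1=\gamma_0+\xi'$ belongs to $\mathcal D$.

Suppose $g$ has at most $n$ pieces and $\Delta_K(\gamma_1,g)\le e^{-(1+2\epsilon)L}$. Then $F_g-F_{\gamma_0}$ has the alternating signs of $F_{\gamma_1}-F_{\gamma_0}$. By Lemma 3.1,
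$$(1-6\epsilon)L^2/\pi^2-1\le S(g-\gamma_0)\le n-1.$$
Choose $L$ with $(1-6\epsilon)L^2/\pi^2=n+1$. Then no such $g$ exists, so $E_n(\gamma_1)\ge e^{-(1+2\epsilon)L}$. Let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

*Proof of the lower bound in Theorem 2.4.* Choose $\tau$ so small that $|\gamma'(s)|\ge cs^{k-1}$ on $(0,\tau]$, and apply Proposition 5.1 with this $k$. By property 1, $\gamma+\xi'$ is still monotone on $(0,\tau]$ for large $L$. Its truncation $\gamma_2$ is therefore monotone on each of $O(L)$ intervals.

Suppose $g$ has at most $n$ pieces and $\Delta_K(\gamma,g)\le e^{-(1+3\epsilon)L}$. The truncation error is at most $e^{-3L}$, so $F_{\gamma_2}-F_g$ has the alternating signs of $F_{\gamma+\xi'}-F_\gamma$.

The function $\gamma_2-g$ is monotone on each of $n+O(L)$ intervals. It has at most one sign change inside each interval and one at each junction. Lemma 3.1 gives
$$\frac{2(1-3m\epsilon)L^2}{\pi^2m}\le2n+O(L).$$
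For large $n$, this fails when $(1-4m\epsilon)L^2=\pi^2mn$. With that choice, $E_n(\gamma)\ge e^{-(1+3\epsilon)L}$. Let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

**Remark 5.2.** A model in which both $\mu$ and $\sigma$ are constant on each of $n$ intervals gives a step function $g$, possibly with a different horizon. In the proof of Lemma 3.1, set each integrated drift equal to $-\infty$ beyond its horizon. This adds at most one sign change, so both lower bounds also hold for such models.

## 6 Convergence Rate on Equidistant Grids

A drift that is constant near the observation time imposes identities on the derivatives of the distribution function at zero. The true distribution violates them.

*Proof of Theorem 2.5.* Write $F=F_\gamma$, $m=2k+2$, and $\mathcal A_\alpha=\alpha\partial_x-\frac12\partial_x^2$. Differentiating (5.1) in $s$ gives $\partial_s^jU(0,\cdot)=\mathcal A_{\gamma(0)}^jF$ for $j\le k$, and
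$$\partial_s^{k+1}U(0,\cdot)=\mathcal A_{\gamma(0)}^{k+1}F+\gamma^{(k)}(0)F'.$$
Since $U(s,0)=0$ and $F'(0)>0$,
$$\mathcal A_{\gamma(0)}F(0)=0,\qquad \mathcal A_{\gamma(0)}^{k+1}F(0)\ne0.\tag{6.1}$$

If $g=\alpha$ on $[0,\delta)$, the reflection principle gives, for $x\ge0$,
$$F_g(x)=A(x)-e^{2\alpha x}A(-x),\qquad A(x)=\int_0^\infty\varphi_\delta(y-x+\alpha\delta)\psi(y)\,dy,\tag{6.2}$$
where $\psi$ is non-decreasing with values in $[0,1]$. The operator $\mathcal A_\alpha$ commutes with $A\mapsto e^{2\alpha x}A(-x)$. Hence
$$\mathcal A_\alpha F_g(0)=0,\qquad \mathcal A_\alpha^{k+1}F_g(0)=0.\tag{6.3}$$

We may assume $\epsilon<1$. Suppose that $\Delta_K(\gamma,g)<\delta^{k+1+\epsilon}$ along a sequence $\delta\to0$, and put $\rho=\delta^{1/2+\epsilon/(2m)}$. Then $F_g(x)\sim F'(0)x$ at $x=\rho$, $2\rho$ and $\sqrt\delta$.

We first show that eventually $|\alpha|\le1/\rho$. If $\alpha>1/\rho$, then
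$$F_g(\sqrt\delta)\le\mathbb P\big(B(1)>\alpha\sqrt\delta-1\big)=o(\sqrt\delta),$$
which is impossible. If $\alpha<-1/\rho$, monotonicity of $A$ gives $(1-e^{-2})A\le F_g\le A$ on $[\rho,2\rho]$. Thus $A(\rho)\ge c\rho$ and $A(2\rho)/A(\rho)\ge3/2$. On the other hand, differentiating the Gaussian integral and splitting it at $\lambda$ standard deviations gives
$$A'\le\delta^{-1/2}\big(\lambda A+e^{-\lambda^2/2}\big).$$
With $\lambda=\log(1/\delta)$, this yields $A'/A=o(1/\rho)$ on $[\rho,2\rho]$, again a contradiction.

It now follows from (6.2) that each derivative of $D(x)=(F_g-F)(\rho x)$ is bounded on $[0,1]$, uniformly in $\delta$. The Landau–Kolmogorov interpolation inequality gives $|D^{(j)}(0)|\le C_p\|D\|_\infty^{1-j/p}$ for every $p>j$. Taking $p$ large, we obtain for $j\le m$
$$|F_g^{(j)}(0)-F^{(j)}(0)|\le C\rho^{-m}\delta^{k+1+3\epsilon/4}=C\delta^{\epsilon/4}\to0.$$
The first relations in (6.1) and (6.3) force $\alpha\to\gamma(0)$. The second relations then contradict each other. ∎

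## Appendix A: Proof of Lemma 4.1

Write $F=F_\gamma$, $Z=B+f$ and $M_s=\sup_{s\le r<T}Z(r)$. For $s\le\tau$ and $x\ge0$,
$$\mathbb P(M_s-Z(s)\le x)\le\mathbb P\Big(\max_{r\le\tau}(B(r)-Kr)\le x\Big)\le Cx.\tag{A.1}$$
In particular, $F(x)\le Cx$.

The process $M_s$ is continuous and non-increasing. Define the measure $\ell(ds)=\mathbb E[-dM_s]$. Then $\ell((s,s+h])=\mathbb E(Y-W)^+$, where
$$Y=\max_{[s,s+h]}Z-Z(s+h),\qquad W=M_{s+h}-Z(s+h)$$
are independent and non-negative. For $h\le1$ we have $\mathbb EY^2\le Ch$. So $\ell$ gives mass at most $C$ to each unit interval. By (A.1), also $\ell(ds)\le C\,ds$ on $[0,\tau]$.

The measure $-dM_s$ is carried by $\{s:M_s=Z(s)\}$. For continuous $\psi\ge0$ with compact support and $u<T$, it follows that
$$\int_{M_u}^{M_0}\psi(x)\,dx=\int_0^u\psi(Z(s))\,(-dM_s).$$
The increment $M_s-M_{s+h}$ is independent of $Z(s)$. Taking expectations in left-endpoint Riemann sums, and then letting $u\uparrow T$, gives
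$$1-F(x)=R(x)+\int_0^T\varphi_s(x-f(s))\,\ell(ds)\tag{A.2}$$
for a.e. real $x$. Here $R(x)=\mathbb P(Z(T)>x)$ if $T<\infty$, and $R=0$ otherwise.

We have $|f(s)|\le Ks$, $f(s)\le d$, and $f(s)^2/(2s)\ge cs-C$. Moreover,
$$|\varphi_s(z-f(s))|=\frac1{\sqrt{2\pi s}}\exp\Big(-\frac{\operatorname{Re}z^2-2f(s)\operatorname{Re}z+f(s)^2}{2s}\Big).$$
On bounded subsets of $\mathbb R\cup\Sigma_\theta$, this is at most $Cs^{-1/2}e^{-cs}$. The right side of (A.2) is therefore continuous on $\mathbb R$ and holomorphic for $|\arg z|<\pi/4$. Since $F$ is right-continuous, (A.2) holds for every real $x$.

If $z\in\Sigma_\theta$ and $|z|\ge4d/\cos2\theta$, the same expression is at most $Cs^{-1/2}\exp(-c|z|^2/s-cs)$. Its $\ell$-integral is at most $Ce^{-c|z|}$. The entire function $R$ obeys the same bound on $\Sigma_\theta$. This proves the bound on $1-F$.

For the derivative, note that the left side of (A.2) equals 1 at $-x$ when $x>0$. Multiply that identity by $e^{2\gamma_0x}$ and subtract it from (A.2). By analytic continuation,
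$$1-F(z)=H(z)+\int_0^\tau\kappa_s(z)\,\ell(ds),$$
where $H$ is entire, $|H|\le C$ on $|z|\le2$, and
$$\kappa_s(z)=2e^{\gamma_0z-f(s)^2/(2s)}\,\varphi_s(z)\,\sinh\big(z(f(s)/s-\gamma_0)\big).$$

Let $z\in\Sigma_\theta$ with $|z|\le1$, and let $|w-z|\le\sqrt s$. Then $\operatorname{Re}w^2\ge c|z|^2-Cs$. By (4.1), the hyperbolic sine at $w$ has modulus at most $C(|z|+\sqrt s)s^k$. Hence $|\kappa_s(w)|\le Cs^ke^{-c|z|^2/s}$. Cauchy's estimate gives
$$|\kappa_s^{(m)}(z)|\le Cs^{k-m/2}e^{-c|z|^2/s}=Cs^{-1}e^{-c|z|^2/s}.$$
The integral of this over $(0,\tau]$ is at most $C\log(2/|z|)$. ∎

## Appendix B: Proof of Lemma 4.2

Put $v=\log x$ and $v_j=\log x_j$. Then
$$-\log|\Pi(x)|=\sum_j\psi(v-v_j),\qquad \psi(v)=-\log|\tanh(\beta v/2)|.$$
The function $\psi$ is even, decreases on $(0,\infty)$, decays exponentially, and has integral $\pi^2/(2\beta)$.

The counting function of the $v_j$ differs by at most 1 from the cumulative integral of
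$$\rho(w)=\frac{2\beta}{\pi^2}(L+mw)^+\,\mathbf 1\{w\le\sqrt L\}.$$
Below $\sqrt L$, this density has a Lipschitz constant independent of $L$. Therefore, for $v\le2\log L$,
$$\int\psi(v-w)\rho(w)\,dw=(L+mv)^++O(1).$$

Replace $\psi$ by $\psi_*=\min(\psi,\psi(L^{-2}))$. Since $\rho=O(L)$, the integral changes by $O(1)$. The total variation of $\psi_*$ is $O(\log L)$, so integration by parts gives
$$\sum_j\psi_*(v-v_j)=(L+mv)^++O(\log L).$$
The inequality in the lemma follows from $\psi\ge\psi_*$. Consecutive $v_j$ are at least $c/L$ apart, so at their midpoints the sums for $\psi$ and $\psi_*$ coincide. This gives the stated equality. ∎
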